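# Compressing Sparse Data with Shallow One-Bit Autoencoders: A Null Space Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** On isotropic Gaussian data, an autoencoder with a sign encoder and a linear decoder explains at most $2/\pi$ units of variance per bit. Gradient descent reaches the same value on sparse Gaussian data, and it has been open whether the architecture can do better. We show that it can. If each coordinate is nonzero with probability $p$ and the encoder has biases, the optimal value per bit tends to $1$ as $p\to0$, so one bit becomes as useful to the decoder as one real number. Without biases, the limit is still $1$ for sparse Rademacher data. For sparse Gaussian data without biases, the value is asymptotically between $\pi/4$ and $\pi/(4G)$, where $G\approx0.916$ is Catalan's constant. Our construction places many quantization levels on lines of a finite plane and removes the lines through the null space of the decoder. We also show that the two previously proposed solutions, a random rotation and the identity, are suboptimal for sparse Gaussian data when $p\le0.4$ and for sparse Rademacher data at every $p<1$.

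## 1 Introduction

Autoencoders are a standard tool for lossy compression. Their simplest quantized form encodes $x\in\mathbb R^d$ by the $n=rd$ bits $\operatorname{sign}(Bx)$ and decodes with a matrix. For standard Gaussian data and $r\le1$, Shevchenko et al. [SKHM23] proved that the optimal mean squared error is $1-2r/\pi$, which is attained by an encoder with orthonormal rows.

Kögler et al. [KSHM24] asked to what degree this model captures structure in the data. For sparse Gaussian data, they proved that gradient descent again converges to the error $1-2r/\pi$, however sparse the data are, and they suggested that a linear decoder may be unable to exploit sparsity. For general i.i.d. data, they conjectured that training selects the better of a random rotation and the identity. For sparse Rademacher data the switch occurs at density $p=2/\pi$, above which they describe the identity as the global minimum. These results concern the solutions that training finds. They leave open whether any choice of weights does better.

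In this work, we answer this question with explicit constructions and a lower bound. Our contributions are as follows:

- **Linear Decoders Exploit Sparsity.** With encoder biases, the optimal error tends to $1-r$ as $p\to0$, for every law of the nonzero entries. No encoder of any kind can improve on this. Without biases, which is the exact model of [KSHM24], we reach $1-r$ on sparse Rademacher data and $1-\pi r/4$ on sparse Gaussian data.
- **The Two Candidate Solutions Are Not Global Minimizers.** Both are beaten on sparse Gaussian data whenever $p\le0.4$, and on sparse Rademacher data whenever $p<1$.
- **Biases Are Necessary for Gaussian Amplitudes.** On sparse Gaussian data, every autoencoder without biases has error at least $1-\pi r/(4G)$, in every dimension and at every density. When coordinates are activated in groups of size $k$, the cost of omitting biases is $\Theta(r/k)$ in the sparse limit.

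The Gaussian performance found in [KSHM24] is therefore caused by the optimizer when $p\le0.4$. The table lists the variance explained per bit as $p\to0$, for $r\le1$.

| Nonzero entries | Encoder biases | Better candidate of [KSHM24] | Optimum |
|---|---|---|---|
| Any law | Yes | $2/\pi\approx0.637$ | $1$ |
| Rademacher | No | $2/\pi$ | $1$ |
| Gaussian | No | $2/\pi$ | between $\pi/4\approx0.785$ and $\pi/(4G)\approx0.857$ |

## 2 Problem Setup

We first define the model and its benchmarks. We then give a small example in which sparsity helps a linear decoder.

### 2.1 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\otimes$ for the Kronecker product. The sign function acts entrywise, with $\operatorname{sign}(0)=1$. The letter $C$ denotes universal constants.

**Data Distribution.** The coordinates of $x\in\mathbb R^d$ are
$$x_j=\xi_jw_j/\sqrt p,\qquad \xi_j\sim\mathrm{Bernoulli}(p),\quad w_j\sim\nu, \tag{1}$$
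where all variables are independent and $\nu$ has mean zero and variance one. Thus $\mathbb E[xx^\top]=I$. We call $j$ *active* if $\xi_j=1$. The data are *sparse Gaussian* if $\nu=\mathcal N(0,1)$ and *sparse Rademacher* if $\nu$ is uniform on $\{\pm1\}$.

**Autoencoder.** For $A\in\mathbb R^{d\times n}$, $B\in\mathbb R^{n\times d}$ and $\zeta\in\mathbb R^n$, the risk is
$$\mathcal R(A,B,\zeta)=\frac1d\,\mathbb E\,\|x-A\operatorname{sign}(Bx+\zeta)\|^2 .$$
With $n=\lfloor rd\rfloor$, the optimal risks without and with biases are
$$R_\nu(p,r)=\limsup_{d\to\infty}\inf_{A,B}\mathcal R(A,B,0),\qquad R^{\rm bias}_\nu(p,r)=\limsup_{d\to\infty}\inf_{A,B,\zeta}\mathcal R(A,B,\zeta).$$

**Benchmarks.** The output lies in the range of $A$, which has dimension at most $n$. By isotropy, every encoder obeys the *rank bound*
$$\mathcal R\ge1-n/d. \tag{2}$$
For $n\le d$, this is the error of principal component analysis with an unquantized code [BH89]. For $r\le1$, the better of the random rotation and the identity has asymptotic risk [KSHM24]
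$$R^{\rm cand}_\nu(p,r)=1-r\max\{2/\pi,\ (\mathbb E|x_1|)^2\}.$$
The maximum equals $2/\pi$ for sparse Gaussian data and $\max\{2/\pi,p\}$ for sparse Rademacher data.

### 2.2 Case Study: Can Two Neurons Beat a Random Rotation?

Let $x_1$ be a sparse Gaussian coordinate. Let $y$ be a normalized sum of many other coordinates, so that $y$ is nearly standard Gaussian. Consider the bits
$$z^\pm=\operatorname{sign}(y\pm t\sqrt p\,x_1).$$
For small $p$, their average is usually $\operatorname{sign}(y)$, which explains $2/\pi$ units of the variance of $y$.

Their difference vanishes unless $x_1$ is active and large relative to $y$. It is therefore a *three-level* quantizer of $x_1$. With $t=\tan\varphi$, it explains $\sin^2\varphi/\varphi$ units of variance, which is about $0.716$ at $\varphi=\pi/3$.

The extra level is available because the two bits agree on most inputs, and a linear decoder can cancel their common value. Our main construction uses such cancellations to obtain arbitrarily many levels with one bit per coordinate.

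## 3 Main Results

### 3.1 Linear Decoders Can Exploit Sparsity

We begin with biases, where the sparse limit can be determined exactly.

> **Theorem 1 (Optimal Risk with Biases).** For every $\nu$, $p\in(0,1)$, $r\in(0,1]$ and $T\ge1$,
> $$1-r\le R^{\rm bias}_\nu(p,r)\le1-r+r\left(CT^2p^{1/5}+2\,\mathbb E_{w\sim\nu}(|w|-T)_+^2\right).$$
> Consequently, $\lim_{p\to0}R^{\rm bias}_\nu(p,r)=(1-r)_+$ for every $r>0$.

For sparse Gaussian data, the excess over the rank bound is $O(p^{1/5}\log(1/p))$ as $p\to0$. Without biases, a sum of a few spare coordinates can play the role of a random bias.

> **Theorem 2 (Achievable Risk without Biases).** For every $p\in(0,1)$ and $r\in(0,1]$,
> $$R_{\rm Gauss}(p,r)\le1-\frac\pi4r+Crp^{1/6},\qquad 1-r\le R_{\rm Rad}(p,r)\le1-r+Crp^{1/5}.$$

The proofs are in Appendix B.1, and the idea is as follows. Index both coordinates and neurons by the points of the plane $\mathbb F_q^2$. When coordinate $j$ exceeds the $\ell$-th of $L$ thresholds, it flips all neurons on the line of slope $\ell$ through $j$, except neuron $j$ itself. These sets are disjoint for different $\ell$, so each can be given its own threshold.

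Now place the indicators of all $Lq$ lines with these slopes in the null space of the decoder. This costs at most a fraction $L/q$ of the dimensions. Modulo the null space,
$$\mathbf 1_{\text{line}\setminus\{j\}}\equiv-e_j$$
for each of the $L$ lines through $j$. The decoder therefore sees $-e_j$ times the number of thresholds exceeded, which is a multilevel quantization of $x_j$. A Hadamard factor handles the sign of $x_j$. Finally, when $p$ is small, a neuron rarely sees two active coordinates, so accuracy on the union of the coordinate axes carries over to typical inputs.

**Beyond the Sparse Limit.** At moderate densities, pairs of neurons already improve on both candidates.

> **Proposition 3 (Suboptimality of Both Candidates).** Let $r\in(0,1]$. For every $p\in(0,0.4]$,
> $$R_{\rm Gauss}(p,r)\le1-1.004\cdot\frac{2r}\pi<R^{\rm cand}_{\rm Gauss}(p,r).$$
> For every $p\in(0,1)$,
> $$R_{\rm Rad}(p,r)\le1-r\max\left\{\frac12+\frac{1-p}\pi,\ p+p(1-p)^2\right\}<R^{\rm cand}_{\rm Rad}(p,r).$$

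The proof is in Appendix B.1.3. In particular, the transition at $p=2/\pi$ observed in [KSHM24] is a transition between two suboptimal solutions.

### 3.2 Autoencoders without Biases Cannot Reach the Rank Bound on Sparse Gaussian Data

The construction for Gaussian amplitudes loses a constant because it compares each amplitude with a random threshold. The next result shows that no choice of weights avoids a constant loss. Let
$$c_m=4^{-m}\binom{2m}m,\qquad \Gamma(p)=\sum_{m\ge1}\frac{c_m}{2m+1}\max\{p,c_m\}.$$

> **Theorem 4 (Lower Bound without Biases).** Consider sparse Gaussian data with any $p\in(0,1]$. For all $n,d\ge1$ and all $A,B$, with $r=n/d$,
> $$\mathcal R(A,B,0)\ge1-\frac r{\max\{1,r\}+\Gamma(p)}.$$
> Moreover, $\Gamma(p)\ge4G/\pi-1$, and hence $\mathcal R(A,B,0)\ge1-\pi r/(4G)$.

Since $\Gamma(1)=\pi/2-1$, the case $p=1$ recovers the Gaussian lower bound of [SKHM23].

The proof is in Appendix B.2. Given the support, the data are Gaussian on a subspace, and the output energy expands into squared tensor norms. Applying the Gaussian argument on each support separately loses a factor of $p$. We instead fix a support and insert one coordinate in all possible ways. The resulting tensors fit into matrices of rank at most $n$, whose traces determine the correlation between input and output.

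**Beyond Single Coordinates.** Both arguments extend to data built from orthogonal $k$-dimensional subspaces. Split $x$ into groups $x_j\in\mathbb R^k$, and use (1) with $w_j\sim\mathcal N(0,I_k)$. Let $R_k(p,r)$ be the optimal risk without biases, with $d$ running over multiples of $k$. Let $\chi_{k+1}$ be the norm of a standard Gaussian vector in $\mathbb R^{k+1}$.

> **Theorem 5 (Groups of Size $k$).** For every $k\ge1$ and $r\in(0,1]$,
> $$\inf_{0<p\le1}R_k(p,r)\ge1-r+\frac r{6k+7},$$
> $$\limsup_{p\to0}R_k(p,r)\le1-r+\frac{r\operatorname{Var}(\chi_{k+1})}{k+1}\le1-r+\frac r{k+1}.$$

The two bounds are proved in Appendices B.2.2 and B.1.4, respectively. All our results also hold for data that are sparse in any fixed orthonormal basis, since a rotation can be absorbed into $A$ and $B$.

## 4 Conclusion and Related Work

We showed that a shallow one-bit autoencoder can exploit sparsity, and we determined its optimal risk in the sparse limit for all amplitude laws with biases and for Rademacher amplitudes without them. Two questions remain for Gaussian amplitudes without biases. We have located the limiting value per bit only within $[\pi/4,\pi/(4G)]$, and we do not know whether $2/\pi$ is optimal for $p$ close to $1$. Our results concern global optima, so they are consistent with the convergence theorem of [KSHM24] and do not decide which solutions stochastic gradient descent selects.

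**Theory of Shallow Autoencoders.** Linear autoencoders perform principal component analysis [BH89]. For nonlinear ones, [RG22] study training dynamics at vanishing rate and [CZ23] study denoising of Gaussian mixtures. The closest works are [SKHM23] and [KSHM24]. The latter improves on the Gaussian risk by making the decoder nonlinear or deeper, whereas our decoder stays linear.

**One-Bit Sensing and Noise Shaping.** Sign measurements lose the scale of a signal [BB08], and nonzero thresholds restore it [KSW16]. Steering quantization error toward the null space of a linear reconstruction is the principle of noise shaping [GLPSY13], where quantization is sequential. Our bits are computed in parallel, and there are no more of them than coordinates. Incidence matrices over finite fields are also a known source of sensing matrices [DeV07].

**Lower Bounds for Schur Products.** Expanding the sign kernel and bounding each degree through a Schur product inequality [Kha21] is the method of [SKHM23]. We add the insertion step, which uses the Bernoulli form of the Mecke identity for point processes and makes the bound uniform in $p$.

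## A Additional Results

Both candidates of [KSHM24] have decoders with orthogonal columns. On sparse Gaussian data, this property alone prevents any improvement.

> **Proposition 6 (Orthogonal Decoders).** For sparse Gaussian data, suppose that $A$ has pairwise orthogonal columns. Then every measurable encoder $z:\mathbb R^d\to\{\pm1\}^n$ satisfies $\mathbb E\|x-Az(x)\|^2\ge d-2n/\pi$.

*Proof.* Given the support, $\langle a,x\rangle$ is centered Gaussian, and its conditional variance has mean $\|a\|^2$. By Jensen's inequality, $\mathbb E|\langle a,x\rangle|\le\sqrt{2/\pi}\,\|a\|$. If $a_i$ are the columns of $A$, then $\|Az\|^2=\sum_i\|a_i\|^2$. Hence
$$\mathbb E\|x-Az\|^2\ge d+\sum_i\left(\|a_i\|^2-2\sqrt{2/\pi}\,\|a_i\|\right)\ge d-2n/\pi.\qquad\square$$

## B Deferred Proofs

Appendix B.1 proves the upper bounds, Appendix B.2 proves the lower bounds, and Appendix B.3 collects auxiliary facts. The supporting lemmas allow groups of any size $k$, with $\nu$ a centered law on $\mathbb R^k$ with identity covariance. Model (1) is the case $k=1$.

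### B.1 Proofs for Upper Bounds

#### B.1.1 Supporting Results

Fix an integer $L\ge2$, a number $T>0$ and matrices $\Lambda_1,\dots,\Lambda_L\in\mathbb R^{k\times k}$. For $s\in\mathbb R^k$ and $y\in\mathbb R$, define
$$o_\ell(s,y)=\frac{\operatorname{sign}(y\mathbf 1+\Lambda_\ell s)-\operatorname{sign}(y\mathbf 1-\Lambda_\ell s)}2,\qquad \psi(s,y)=\frac TL\sum_{\ell=1}^Lo_\ell(s,y).$$
For a real random variable $y$ independent of $w\sim\nu$, define the numbers
$$\eta_y=\frac1k\,\mathbb E\|w-\psi(w,y)\|^2,\qquad \varepsilon_y=\frac2{L^2}+\left(\sqrt{\eta_y}+8TL^4\sqrt p\right)^2.$$

**Lemma 7 (Many Levels from One Bit per Coordinate).** There are a multiple $D\le8kL^8$ of $k$ and matrices $A,B\in\mathbb R^{D\times D}$ such that, for data $x\in\mathbb R^D$ and every real random variable $y$ independent of $x$,
$$\frac1D\,\mathbb E\|x-A\operatorname{sign}(Bx+y\mathbf 1)\|^2\le\varepsilon_y.$$

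*Proof.* Choose a prime $q\in[L^3,2L^3]$ and a power of two $N\in[L^2,2L^2]$. Set $D=q^2Nk$.

**Defining the weights.** For $\ell\in[L]$, let $M_\ell$ be the zero-one matrix indexed by $\mathbb F_q^2$ with $(M_\ell)_{ij}=1$ exactly when $i\ne j$ and the line through $i,j$ has slope $\ell$. These matrices have disjoint supports and $q-1$ ones in each row.

Let $\Pi$ be the orthogonal projection onto the vectors orthogonal to the indicators of all $Lq$ lines with slopes in $[L]$. Each column of $M_\ell+I$ is such an indicator, so
$$\Pi M_\ell=-\Pi,\qquad \operatorname{rank}\Pi\ge q^2-Lq.$$
Let $H$ be an $N\times N$ Hadamard matrix with first column $\mathbf 1$. Let $Q=\operatorname{diag}(0,1,\dots,1)$ and $J=\mathbf 1\mathbf 1^\top$ have the same size. Then $QH^\top H=NQ$ and $QH^\top\mathbf 1=0$. Define
$$B=\sqrt p\sum_{\ell}M_\ell\otimes H\otimes\Lambda_\ell,\qquad A=-\frac T{LN\sqrt p}\,\Pi\otimes(QH^\top)\otimes I_k,\qquad P=\Pi\otimes Q\otimes I_k.$$
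The matrix $P$ is an orthogonal projection with $PA=A$ and
$$\operatorname{Tr}(I-P)/D\le L/q+1/N\le2/L^2.$$
We also have $\|A\|_{\rm op}^2\le T^2/(L^2Np)$ and
$$A\mathbf 1=0,\qquad A(M_\ell\otimes J\otimes I_k)=0,\qquad A(M_\ell\otimes H\otimes I_k)=\frac T{L\sqrt p}P. \tag{3}$$

**Expanding the code.** Put $u=\sqrt p\,x$ and $z=\operatorname{sign}(Bx+y\mathbf 1)$. Let
$$v_\ell(s,y)=\frac{\operatorname{sign}(y\mathbf 1+\Lambda_\ell s)+\operatorname{sign}(y\mathbf 1-\Lambda_\ell s)}2-\operatorname{sign}(y)\mathbf 1.$$
Both $o_\ell$ and $v_\ell$ vanish at $s=0$. For $\sigma=\pm1$,
$$\operatorname{sign}(y\mathbf 1+\sigma\Lambda_\ell s)-\operatorname{sign}(y)\mathbf 1=\sigma o_\ell(s,y)+v_\ell(s,y). \tag{4}$$
Applying these functions group by group, define $e$ by
$$z=\operatorname{sign}(y)\mathbf 1+\sum_\ell(M_\ell\otimes H\otimes I_k)\,o_\ell(u,y)+\sum_\ell(M_\ell\otimes J\otimes I_k)\,v_\ell(u,y)+e. \tag{5}$$

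**Bounding collisions.** A given neuron $i$ reads $\Delta=L(q-1)N$ groups, each through exactly one $\ell$. Let $Z\sim\mathrm{Binomial}(\Delta,p)$ count the active ones. If $Z\le1$, then $e_i=0$ by (4).

Suppose $Z\ge2$. The contribution (4) of each active group lies in $\{0,-2\operatorname{sign}(y)\}$, and so does $z_i-\operatorname{sign}(y)$. Hence $|e_i|\le2Z$. In all cases $e_i^2\le8Z(Z-1)$, so $\mathbb Ee_i^2\le8\Delta^2p^2$. It follows that
$$\frac1D\,\mathbb E\|Ae\|^2\le8T^2q^2Np\le64T^2L^8p. \tag{6}$$

**Adding the errors.** By (3) and (5), $Az=p^{-1/2}P\psi(u,y)+Ae$. Therefore
$$x-Az=(I-P)x+P\left[p^{-1/2}\big(u-\psi(u,y)\big)-Ae\right].$$
The two summands are orthogonal. The first has expected squared norm $\operatorname{Tr}(I-P)\le2D/L^2$. Since $\psi(0,y)=0$ and $y$ is independent of $x$, we have $\mathbb E\|u-\psi(u,y)\|^2=pD\eta_y$. Minkowski's inequality and (6) finish the proof. $\square$

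**Lemma 8 (Tiling).** For $r\in(0,1]$ and $g\sim\mathcal N(0,1)$,
$$R^{\rm bias}_\nu(p,r)\le1-r+r\varepsilon_1,\qquad R_\nu(p,r)\le1-r+r\varepsilon_g.$$

*Proof.* For the first bound, place $\lfloor n/D\rfloor$ copies of the block in Lemma 7 on disjoint groups, with $y=1$. Output zero on the other coordinates, each of which then has error $1$. The covered fraction tends to $r$.

For the second bound, reserve $K=\lfloor\sqrt d\rfloor$ groups, and let $y_K$ be the sum of their first coordinates divided by $\sqrt K$. Place $\lfloor\min\{n,d-kK\}/D\rfloor$ blocks on the remaining groups, all using $y=y_K$. This encoder has no biases, because $y_K$ is linear in $x$. The covered fraction again tends to $r$.

By the central limit theorem, $y_K\to g$ in distribution. For fixed $w$, the function $\psi(w,\cdot)$ has finitely many discontinuities, and its entries are bounded by $T$. Weak convergence in $y$, followed by dominated convergence in $w$, gives $\eta_{y_K}\to\eta_g$. $\square$

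#### B.1.2 Proof of Theorems 1 and 2

Here $k=1$, so each $\Lambda_\ell$ is a scalar, which we take positive. Whenever $y>0$ or $\Lambda_\ell|s|\ne|y|$,
$$o_\ell(s,y)=\operatorname{sign}(s)\,\mathbb 1\{\Lambda_\ell|s|>|y|\}.$$
Write $t_\ell=(\ell-\frac12)/L$. The lower bounds in both theorems follow from (2), and we obtain the upper bounds from Lemma 8.

**With biases.** Take $\Lambda_\ell=1/(Tt_\ell)$. Then $\psi(s,1)$ is a nearest point to $s$ among the multiples of $T/L$ in $[-T,T]$. Thus
$$\eta_1\le\frac{T^2}{4L^2}+\mathbb E(|w|-T)_+^2.$$
With $L=\lceil p^{-1/10}\rceil$,
$$\varepsilon_1\le\frac2{L^2}+2\eta_1+128T^2L^8p\le CT^2p^{1/5}+2\,\mathbb E(|w|-T)_+^2.$$
Letting $p\to0$ and then $T\to\infty$ gives the limit for $r\le1$. Extra neurons can be ignored, which covers $r>1$.

**Gaussian amplitudes without biases.** Write $(w,g)=\rho(\cos\theta,\sin\theta)$. The radius $\rho$ is independent of the uniform angle $\theta$, with $\mathbb E\rho=\sqrt{\pi/2}$ and $\mathbb E\rho^2=2$. Take $T=\sqrt{\pi/2}$ and $\Lambda_\ell=(t_\ell^{-2}-1)^{1/2}$.

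Then $\Lambda_\ell|w|>|g|$ exactly when $|\cos\theta|>t_\ell$. Almost surely, $\psi(w,g)$ is therefore a function of $\theta$ within $T/(2L)$ of $T\cos\theta=\mathbb E[w\mid\theta]$. Hence
$$\eta_g\le\frac{\operatorname{Var}(\rho)}2+\frac{T^2}{4L^2}=1-\frac\pi4+\frac\pi{8L^2}.$$
Choosing $L=\lceil p^{-1/12}\rceil$ gives $\varepsilon_g\le1-\pi/4+Cp^{1/6}$.

**Rademacher amplitudes without biases.** Take $T=1$ and $\Lambda_\ell=\beta$ for all $\ell$. Then $\eta_g=\mathbb P(|g|>\beta)$. Let $\beta\to\infty$ with $L=\lceil p^{-1/10}\rceil$. $\square$

#### B.1.3 Proof of Proposition 3

As in Lemma 8, a block with $D$ coordinates, $D$ neurons and total error $D(1-\gamma)$ gives $R_\nu(p,r)\le1-\gamma r$.

**Pairs with a Gaussian reference.** Take data $(x,x')\in\mathbb R^{2N}$, with $N$ a power of two. Put $y=Hx'/\sqrt N$ for a Hadamard matrix $H$, and define
$$z_i^\pm=\operatorname{sign}(y_i\pm t\sqrt p\,x_i),\qquad o_i=\frac{z_i^+-z_i^-}2,\qquad s_i=\frac{z_i^++z_i^-}2.$$
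Decode $x$ by $\alpha o$ and $x'$ by $\beta H^\top s/\sqrt N$. Since $H/\sqrt N$ is orthogonal, the total error is
$$\sum_i\mathbb E(x_i-\alpha o_i)^2+\sum_i\mathbb E(y_i-\beta s_i)^2.$$

Both amplitude laws are symmetric, so all $y_i$ have the same law. Each is independent of $x_i$, has variance one, and converges in distribution to $\mathcal N(0,1)$. The moments below therefore converge to their values for Gaussian $y_i$. Letting $N\to\infty$ and optimizing $\alpha,\beta$ gives
$$2\gamma=\frac{(\mathbb E x_io_i)^2}{\mathbb Eo_i^2}+\frac{(\mathbb Ey_is_i)^2}{\mathbb Es_i^2},$$
where $o_i=\xi_i\operatorname{sign}(w_i)\mathbb 1\{t|w_i|>|y_i|\}$ and $s_i=\operatorname{sign}(y_i)(1-|o_i|)$.

**Gaussian amplitudes.** With $t=\tan\varphi$, polar coordinates give
$$\mathbb Eo_i^2=1-\mathbb Es_i^2=\frac{2p\varphi}\pi,\qquad \mathbb Ex_io_i=\sqrt{\frac{2p}\pi}\sin\varphi,\qquad \mathbb Ey_is_i=\sqrt{\frac2\pi}\,(1-p+p\cos\varphi).$$
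At $\varphi=3\pi/10$, these yield
$$\pi\gamma\ge1.0908+\frac{(1-0.4123p)^2}{1-0.6p}.$$
The derivative of the fraction has the sign of $-0.2246+0.24738p$, which is negative on $[0,0.4]$. At $p=0.4$, the fraction exceeds $0.9175$. Hence $\pi\gamma>2.008$ for all $p\le0.4$.

**Rademacher amplitudes.** Letting $t\to\infty$ gives $\gamma=\frac12+\frac{1-p}\pi$.

For the other value, use two coordinates with $z_1=\operatorname{sign}(2x_1+x_2)$ and $z_2=\operatorname{sign}(2x_2-x_1)$. Take the decoder columns
$$a_1=\mathbb E[z_1x]=\sqrt p\,(1,\ 1-p)^\top,\qquad a_2=\mathbb E[z_2x]=\sqrt p\,(p-1,\ 1)^\top.$$
They are orthogonal, so the total error is $2-\|a_1\|^2-\|a_2\|^2$. This gives $\gamma=p+p(1-p)^2>p$.

The first value exceeds $2/\pi$ for $p\le0.57$. The second increases in $p$ and exceeds $0.67>2/\pi$ at $p=0.57$. Their maximum therefore exceeds $\max\{2/\pi,p\}$ on $(0,1)$. $\square$

#### B.1.4 Proof of the Upper Bound in Theorem 5

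Fix $c\in[k]$. Draw $(h,h_0)\in\mathbb R^k\times\mathbb R$ with density $\sqrt{2\pi}\,(h_c)_+$ with respect to the standard Gaussian measure. Since $(h_c)_+=(h_c+|h_c|)/2$, symmetry and Lemma 10(a) give, for fixed $(w,g)\ne0$,
$$\mathbb E\operatorname{sign}(\langle h,w\rangle+h_0g)=\frac{w_c}\rho,\qquad \rho=\|(w,g)\|.$$
Let row $c$ of $\Lambda_\ell$ be $h^\top/|h_0|$, drawn independently for all $c$ and $\ell$. The sign of $h_0$ is uniform and independent of $(h,|h_0|)$. Averaging over it shows that $\mathbb E_\Lambda\,o_\ell(w,g)=w/\rho$.

Now let $(w,g)$ be standard Gaussian and take $T=\mathbb E\rho$. The entries of $o_\ell$ lie in $[-1,1]$, and $\rho$ is independent of $w/\rho$. Therefore
$$\mathbb E_\Lambda\,\eta_g\le\frac1k\,\mathbb E\left\|w-\frac{Tw}\rho\right\|^2+\frac{T^2}L=\frac{\operatorname{Var}(\chi_{k+1})}{k+1}+\frac{T^2}L.$$
Fix matrices for which $\eta_g$ is at most this value. Apply Lemma 8, let $p\to0$, and then let $L\to\infty$. Finally, $\operatorname{Var}(\chi_{k+1})\le1$ by the Gaussian Poincaré inequality. $\square$

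### B.2 Proofs for Lower Bounds

#### B.2.1 Supporting Results

Let $a_i$ be the columns of $A$, let $b_i$ be the rows of $B$, and let $\omega$ be the set of active groups. Write $b_{i,\omega}$ for $b_i$ with all groups outside $\omega$ set to zero. Put $u_i(\omega)=b_{i,\omega}/\|b_{i,\omega}\|$. We use the conventions $0/0=0$ and $0^0=1$, and write $[a]_j\in\mathbb R^k$ for group $j$ of a vector $a$. Define
$$\tau=\frac1{\sqrt p}\,\mathbb E\sum_i\langle a_i,u_i(\omega)\rangle,\qquad E_m=\mathbb E\Big\|\sum_ia_i\otimes u_i(\omega)^{\otimes(2m+1)}\Big\|^2,\qquad \kappa_m(k)=\prod_{i=0}^{m-1}\frac{k+2i}{1+2i}.$$

**Lemma 9 (Energy in Each Degree).** We have $E_0\ge\tau^2/\min\{n,d\}$. For $m\ge1$,
$$E_m\ge\max\left\{p,\frac1{\kappa_m(k+1)}\right\}\frac{\tau^2}n.$$

*Proof.* For fixed $\omega$, reshape the tensor in $E_m$ into the square matrix
$$\sum_i\big(a_i\otimes u_i^{\otimes m}\big)\big(u_i^{\otimes(m+1)}\big)^\top.$$
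It has rank at most $n$ and trace $\sum_i\langle a_i,u_i\rangle$. Lemma 10(b) and Jensen's inequality give $E_m\ge p\tau^2/n$. We prove the remaining bounds together, for any $m\ge0$.

**Inserting a group.** Let
$$F_j(\omega)=\Big\|\sum_ia_i\otimes[u_i(\omega)]_j\otimes u_i(\omega)^{\otimes2m}\Big\|^2,$$
so that $E_m=\mathbb E\sum_{j\in\omega}F_j(\omega)$. Groups are activated independently, so $\mathbb E[\mathbb 1\{j\in\omega\}F(\omega)]=p\,\mathbb EF(\omega\cup\{j\})$ for every function $F$. Set
$$v_{ij}=[u_i(\omega\cup\{j\})]_j,\qquad S(\omega)=\sum_{i,j}\langle[a_i]_j,v_{ij}\rangle.$$
Then
$$E_m=p\,\mathbb E\sum_jF_j(\omega\cup\{j\}),\qquad \tau=\sqrt p\,\mathbb ES(\omega), \tag{7}$$
where $j$ now runs over all groups.

**Separating the inserted group.** Fix $\omega$ and put $t_i=u_i(\omega)$. Define
$$(\lambda_{ij},\mu_{ij})=\begin{cases}\big(v_{ij},\ \|b_{i,\omega}\|/\|b_{i,\omega\cup\{j\}}\|\big),&j\notin\omega,\\ (0,\ 1),&j\in\omega.\end{cases}$$
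In both cases,
$$\langle u_i(\omega\cup\{j\}),u_{i'}(\omega\cup\{j\})\rangle=\langle\lambda_{ij},\lambda_{i'j}\rangle+\mu_{ij}\mu_{i'j}\langle t_i,t_{i'}\rangle.$$
In particular,
$$\|\lambda_{ij}\|^2+\mu_{ij}^2\|t_i\|^2=1\quad\text{whenever }v_{ij}\ne0. \tag{8}$$
Expanding the $2m$-th power of the inner product gives
$$F_j(\omega\cup\{j\})=\sum_{s=0}^{2m}\binom{2m}s\Big\|\sum_i\mu_{ij}^{2m-s}\,a_i\otimes v_{ij}\otimes t_i^{\otimes(2m-s)}\otimes\lambda_{ij}^{\otimes s}\Big\|^2. \tag{9}$$

**Forming low-rank matrices.** For $0\le h\le m$, let $\gamma_{i,h}\in\mathbb R^d$ have groups $[\gamma_{i,h}]_j=\|\lambda_{ij}\|^{2h}\mu_{ij}^{2(m-h)}v_{ij}$. Define
$$W_h=\sum_i\big(a_i\otimes t_i^{\otimes(m-h)}\big)\big(\gamma_{i,h}\otimes t_i^{\otimes(m-h)}\big)^\top.$$
Each $W_h$ is square and has rank at most $n$.

In (9), discard the odd values of $s$, apply Lemma 10(c) to each term with $s=2h$, and sum over $j$. Since $t_i$ does not depend on $j$, the result is
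$$\sum_jF_j(\omega\cup\{j\})\ge\sum_{h=0}^m\frac{\binom{2m}{2h}}{\kappa_h(k)}\|W_h\|_F^2\ge\frac1n\sum_{h=0}^m\frac{\binom{2m}{2h}}{\kappa_h(k)}(\operatorname{Tr}W_h)^2, \tag{10}$$
where the last step uses Lemma 10(b).

**Adding the traces.** We have
$$\operatorname{Tr}W_h=\sum_{i,j}\langle[a_i]_j,v_{ij}\rangle\,\|\lambda_{ij}\|^{2h}\big(\mu_{ij}^2\|t_i\|^2\big)^{m-h}.$$
By (8), $\sum_h\binom mh\operatorname{Tr}W_h=S(\omega)$. The Cauchy–Schwarz inequality, Lemma 10(d) and (10) give
$$S(\omega)^2\le n\,\kappa_m(k+1)\sum_jF_j(\omega\cup\{j\}).$$
Taking expectations and using (7) and Jensen's inequality yields $\tau^2\le n\,\kappa_m(k+1)E_m$. When $m=0$, the matrix $W_0$ is $d\times d$, so $n$ can be replaced by $\min\{n,d\}$. $\square$

#### B.2.2 Proof of Theorem 4 and the Lower Bound in Theorem 5

Let $f(x)$ be the odd part of $x\mapsto A\operatorname{sign}(Bx)$. It is the same autoencoder with $\operatorname{sign}(0)$ changed to $0$. The law of $x$ is symmetric, so the even part is orthogonal in $L^2$ to $x-f(x)$. Hence $d\,\mathcal R(A,B,0)\ge\mathbb E\|x-f(x)\|^2$.

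Condition on $\omega$ and apply Lemma 10(a), whose formulas remain valid for $u_i=0$ under this convention. The series $\arcsin t=\sum_{m\ge0}\frac{c_m}{2m+1}t^{2m+1}$ converges absolutely on $[-1,1]$, so
$$\mathbb E\langle x,f(x)\rangle=\sqrt{\frac2\pi}\,\tau,\qquad \mathbb E\|f(x)\|^2=\frac2\pi\sum_{m\ge0}\frac{c_m}{2m+1}E_m.$$
Set
$$\Gamma_k(p)=\sum_{m\ge1}\frac{c_m}{2m+1}\max\left\{p,\frac1{\kappa_m(k+1)}\right\}.$$
With $r=n/d$, Lemma 9 and minimization over $\tau$ give
$$d\,\mathcal R(A,B,0)\ge d-2\sqrt{\frac2\pi}\,\tau+\frac{2\tau^2}{\pi n}\big(\max\{1,r\}+\Gamma_k(p)\big)\ge d-\frac n{\max\{1,r\}+\Gamma_k(p)}.$$

For $k=1$, we have $1/\kappa_m(2)=c_m$, so $\Gamma_1=\Gamma$. Lemma 10(e) gives $\Gamma(p)\ge4G/\pi-1$, which proves Theorem 4.

For general $k$, the term $m=1$ gives $\Gamma_k(p)\ge1/(6k+6)$. For $r\le1$, the risk is thus at least $1-r+r/(6k+7)$. $\square$

### B.3 Auxiliary Results

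**Lemma 10.**

(a) For a standard Gaussian vector $g$ and unit vectors $u,v$,
$$\mathbb E[g\operatorname{sign}\langle u,g\rangle]=\sqrt{2/\pi}\,u,\qquad \mathbb E[\operatorname{sign}\langle u,g\rangle\operatorname{sign}\langle v,g\rangle]=\tfrac2\pi\arcsin\langle u,v\rangle.$$

(b) Every square matrix $W$ satisfies $(\operatorname{Tr}W)^2\le\operatorname{rank}(W)\,\|W\|_F^2$.

(c) For vectors $X_i$ in a Euclidean space and $\lambda_i\in\mathbb R^k$,
$$\Big\|\sum_i\|\lambda_i\|^{2h}X_i\Big\|^2\le\kappa_h(k)\Big\|\sum_iX_i\otimes\lambda_i^{\otimes2h}\Big\|^2.$$

(d) $\displaystyle\sum_{h=0}^m\binom mh^2\binom{2m}{2h}^{-1}\kappa_h(k)=\kappa_m(k+1)$.

(e) $\displaystyle\sum_{m\ge0}\frac{c_m^2}{2m+1}=\frac{4G}\pi$.

*Proof.* (a) The first identity follows by decomposing $g$ along $u$. For the second, the two signs differ with probability $\arccos\langle u,v\rangle/\pi$.

(b) If $P$ is the orthogonal projection onto the range of $W$, then $\operatorname{Tr}W=\langle P,W\rangle_F$. Apply Cauchy–Schwarz.

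(c) Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^k$, and put $U=\mathbb E[g^{\otimes2h}]/(2h-1)!!$. Then $\langle U,\lambda^{\otimes2h}\rangle=\|\lambda\|^{2h}$ and
$$\|U\|^2=\frac{\mathbb E\langle g,g'\rangle^{2h}}{((2h-1)!!)^2}=\frac{\mathbb E\|g\|^{2h}}{(2h-1)!!}=\kappa_h(k).$$
Contract $\sum_iX_i\otimes\lambda_i^{\otimes2h}$ with $U$ and apply Cauchy–Schwarz.

(d) Expanding factorials gives $\binom mh^2/\binom{2m}{2h}=c_hc_{m-h}/c_m$. The number $c_h\kappa_h(k)$ is the coefficient of $t^h$ in $(1-t)^{-k/2}$. Compare the coefficients of $t^m$ in $(1-t)^{-k/2}(1-t)^{-1/2}=(1-t)^{-(k+1)/2}$.

(e) Since $c_m=\frac2\pi\int_0^{\pi/2}\sin^{2m}\theta\,d\theta$, the arcsine series shows that the sum equals $\frac2\pi\int_0^{\pi/2}\frac\theta{\sin\theta}\,d\theta$. The last integral is a classical representation of $2G$. $\square$
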